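\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EG}{\mathcal{E}_G}
\newcommand{\ET}{\mathcal{E}_T}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hu}{\hat u}
\newcommand{\eps}{\varepsilon}

\title{Network-Independent Stability and a Critical Exponent for Physics-informed Neural Networks Approximating Semilinear Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the error of physics-informed neural networks for semilinear wave equations on Lipschitz domains, with the Dirichlet condition imposed by a penalty. The bound of Lorenz, Bacho and Kutyniok grows exponentially with the amplitude of the network and is of square-root order in the boundary residual. For the same loss we prove a bound in $C^1([0,T];L^2(\Omega))$ that is linear in all residuals, with a constant independent of the network. If $|f_u|\le C(1+|u|^r)$ and $d\in\{2,3\}$, it holds once the generalization error is below $c(1+\|u_\theta\|_{C^0})^{-\beta}$, where $\beta=(r(d-1)/4-1)_+$. We show that this exponent is optimal. Thus no information on the size of the network is needed for $r\le4/(d-1)$, while above this value the loss can tend to zero as the error tends to infinity. We deduce a posteriori and a priori bounds for the trained network.
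\end{abstract}

\section{Introduction}
Semilinear wave equations model waves that interact with themselves, and their solutions usually have to be computed numerically. When a neural network is used for this purpose, its accuracy is judged by the value of a loss function. It is therefore important to know when a small loss implies a small error.

Lorenz, Bacho and Kutyniok \cite{LBK} proved such an implication, with a stability constant that depends on the trained network. In this article we remove that dependence, and in two and three dimensions we determine how far its removal is possible.

\subsection{PINNs Explained}
A physics-informed neural network (PINN) \cite{Raissi} is a network $u_\theta$ trained to satisfy a differential equation and its side conditions. The defects in these conditions are the \emph{residuals}. Their combined $L^2$-norm is the \emph{generalization error} $\EG$. A quadrature turns it into the \emph{training error} $\ET$, which is minimized over $\theta$. The \emph{total error} is the distance from $u_\theta$ to the solution $u$.

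\subsection{Error Estimation Results for PINNs}
Mishra and Molinaro \cite{MM} and De Ryck, Jagtap and Mishra \cite{DJM} estimate the total error by combining stability, quadrature and approximation results. Qian et al.\ \cite{Qian} treat the linear wave, sine-Gordon and elastodynamic equations in this way, using additional residuals. Linear hyperbolic problems are also covered by Zeinhofer, Masri and Mardal \cite{ZMM} and by the certification results of Mukherjee et al.\ \cite{Muk}. Zhao \cite{Zhao} derives an adjoint error identity for semilinear waves when the initial and boundary values are imposed exactly.

For superlinear nonlinearities and a penalized boundary condition, the closest result we know is the main theorem of \cite{LBK} (Theorem 4.8 there, based on Theorem 4.6). For $|f_u|\le C|u|^r$ it rests on the estimate
\begin{equation}\label{old}
\|u_\theta-u\|_{H^1(0,T;L^2)}^2\le C\exp\bigl(C\|u_\theta-u\|_{C^0}^r\bigr)\Bigl(\EG^2+\|u_\theta-u\|_{C^1}\|\partial_tu_\theta\|_{L^2(\partial\Omega\times(0,T))}\Bigr).
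\end{equation}
The loss controls neither the $C^0$-norm nor the $C^1$-norm in \eqref{old}, and the boundary residual is not squared.

\subsection{Methodology}
We follow the three questions of \cite{DJM,LBK}.
\begin{itemize}
\item[Q1.] How small can the generalization error be for a given network size?
\item[Q2.] When does the generalization error control the total error?
\item[Q3.] What follows from a small training error?
\end{itemize}
The new work concerns Q2. The boundary penalty contains no tangential spatial derivatives, so the error need not be small in $H^1(\Omega)$, and the Sobolev inequality cannot be applied to the nonlinear term. We instead bound the error pointwise by a time-independent harmonic function plus a function that is small in $H^1_0(\Omega)$. The harmonic part contributes a potential that can be as singular as $\operatorname{dist}(x,\partial\Omega)^{-2}$. We absorb it by showing that the time-integrated energy density of a wave, suitably weighted, is a Carleson measure. For the lower bound, we slide a concentrated unstable equilibrium slowly through the boundary and let it radiate.

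Several ingredients are classical. Duality and the $L^2$ bound on the normal derivative are due to Lasiecka, Lions and Triggiani \cite{LLT}. We use the Morawetz multiplier of \cite{Ste,MS}, Dahlberg's theorem \cite{Dah}, and a supersolution iteration of the kind studied in \cite{KV}. The lower bound uses the instability of localized equilibria \cite{Der}, the usual passage from linear to nonlinear instability \cite{GS}, and energy outside a light cone, as in \cite{DKM}.

\subsection{Contributions}
\begin{itemize}
\item In every dimension we bound the error and its time derivative, uniformly in time, by $C\EG$ with $C$ independent of the network. The size of the network enters only polynomially, through a smallness condition (Theorem \ref{stab}).
\item It does not enter at all for any polynomial growth if $d=1$, up to quintic growth if $d=2$, and up to cubic growth if $d=3$. No sign condition is imposed on the nonlinearity or the damping.
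\item For $d=2,3$ these growth rates are optimal, and so is the power of the amplitude required beyond them (Theorem \ref{sharp}).
\item In the a posteriori bound the exponential factor disappears, and the boundary quadrature term improves from $M_s^{-1/d}$ to $M_s^{-2/d}$ (Theorem \ref{post}).
\item For $u\in H^{k+1}$ and width $\mathcal O(N^{d+1})$, the a priori rate $N^{-(k-36d-110)}$ of \cite{LBK} improves to $N^{-(k-1)}\ln^2N$ (Theorem \ref{prior}).
\end{itemize}

\section{Mathematical Preliminaries}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $n$, and let $T>0$. We write $\Omega_T=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. The symbols $\nabla$ and $\|\cdot\|_p$ refer to the space variable. The total error is measured in the norm
\[
\|v\|_X=\max_{0\le t\le T}\bigl(\|v(t)\|_2+\|v_t(t)\|_2\bigr),
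\]
which is stronger than the norm in \eqref{old}. The positive constants $c,C$ may change from line to line and never depend on the network.

\begin{definition}[Neural network]
A network $u_\theta:\R^{d+1}\to\R$ with $\theta\in\Theta_{L,W,R}$ is a composition of $L$ affine maps, with an activation $\sigma\in C^4(\R)$ applied componentwise between them. Its layers have width at most $W$, and its weights and biases lie in $[-R,R]$.
\end{definition}

\begin{definition}[Quadrature]
On $\Lambda=\Omega_T,\Sigma,\Omega$ we use quadrature rules $\mathcal Q_M^\Lambda$ with positive weights and $M=M_{PDE},M_s,M_t$ points respectively, such that
\begin{equation}\label{quad}
\Bigl|\int_\Lambda h-\mathcal Q^\Lambda_M[h]\Bigr|\le C\|h\|_{C^2}M^{-2/\dim\Lambda}.
\end{equation}
\end{definition}
The midpoint rule on a domain partitioned into cubes, used in \cite{LBK}, satisfies \eqref{quad}. We need \eqref{quad} only for Q3.

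\section{The Semilinear Wave Equation}
We consider the problem
\begin{equation}\label{wave}
\begin{cases}
u_{tt}-\Delta u+a(x)u_t+f(x,u)=0&\text{in }\Omega_T,\\
u(\cdot,0)=u_0,\quad u_t(\cdot,0)=u_1&\text{in }\Omega,\\
u=0&\text{on }\Sigma,
\end{cases}
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(H1)] We have $a\in L^\infty(\Omega)$, and $f,f_u$ are continuous on $\overline\Omega\times\R$. The function $f_u$ is locally Lipschitz in $u$, uniformly in $x$, and $|f_u(x,u)|\le C(1+|u|^r)$ for some $r>0$.
\item[(H2)] Problem \eqref{wave} has a solution $u\in C^2(\overline{\Omega_T})$.
\item[(H3)] (For Q3 only.) We have $a,u_1\in C^2(\overline\Omega)$, $u_0\in C^3(\overline\Omega)$ and $f\in C^2(\overline\Omega\times\R)$. The derivatives of $f$ of order at most two are bounded by $C(1+|u|^{r+1})$.
\end{itemize}
All three follow from the hypotheses of \cite[Theorem 4.8]{LBK}. We set
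\begin{equation}\label{rho}
\rho=\begin{cases}r,&d=1,\\4,&d=2,\\2/(d-2),&d\ge3,\end{cases}
\qquad\beta=\Bigl(\frac r\rho-1\Bigr)_+,\qquad q=2+2\rho.
\end{equation}
Then $H^1(\Omega)\subset L^q(\Omega)$, and $\rho=4/(d-1)$ for $d=2,3$.

\section{Error Estimation for the Semilinear Wave Equation}
The longer proofs are given in Appendix \ref{proofs}.

\subsection{PINN Residuals}
We use the loss of \cite{LBK} without modification. With $\mathcal R[v]=v_{tt}-\Delta v+av_t+f(\cdot,v)$, it is
\begin{align*}
\EG(v)^2={}&\|\mathcal R[v]\|_{L^2(\Omega_T)}^2+\|v\|_{L^2(\Sigma)}^2+\|v_t\|_{L^2(\Sigma)}^2\\
&+\|v(0)-u_0\|_2^2+\|\nabla v(0)-\nabla u_0\|_2^2+\|v_t(0)-u_1\|_2^2.
\end{align*}
By the trace theorem, $\EG$ is continuous on $H^2(\Omega_T)\cap C(\overline{\Omega_T})$. Replacing the six integrals by their quadratures defines $\ET(v)^2$.

\subsection{Question 1}
The answer to Q1 is known \cite[Corollary 4.2]{LBK}. We record it under our hypotheses. Let $\Theta_N$ be the class $\Theta_{3,W,R}$ with $\sigma=\tanh$, $W=\lceil C_*N^{d+1}\rceil$ and $R=C_*N\ln N$, where $C_*$ is a sufficiently large constant independent of $N$.

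\begin{proposition}\label{approx}
Assume (H1), (H2), $r(d-3)\le4$, and $u\in H^{k+1}(\Omega_T)$ for an integer $k\ge2$. For every $N>5$ there is $\hat\theta\in\Theta_N$ with $\EG(u_{\hat\theta})\le CN^{1-k}\ln^2N$.
\end{proposition}
\begin{proof}
Extend $u$ to a box by Stein's extension operator and apply Lemma \ref{tanh}. Since $H^2(\Omega_T)\subset L^{2r+2}(\Omega_T)$, (H1) and the trace theorem give $\EG(v)\le C\|v-u\|_{H^2(\Omega_T)}$ for $v$ in a bounded subset of $H^2(\Omega_T)$.
\end{proof}

\subsection{Question 2}
For $v\in C^2(\overline{\Omega_T})$ put
\[
\mathcal A(v)=\min\bigl\{(1+\|v\|_{C^0})^\beta,\ (1+\|\nabla v\|_{C^0})^{d/2}\bigr\}.
\]
Note that $\mathcal A(v)=1$ for every $v$ if $r\le\rho$.

\begin{theorem}\label{stab}
Assume (H1) and (H2). There are $c,C>0$, depending only on $\Omega,T,a,f,r$ and $\|u\|_{C^1}$, such that the following holds for every $v\in C^2(\overline{\Omega_T})$.
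\begin{enumerate}
\item[I.] If $\mathcal A(v)\,\EG(v)\le c$, then
\[
\|v-u\|_X\le C\,\EG(v).
\]
\item[II.] Without any smallness condition, $\|v-u\|_X\le C\exp(C\|v\|_{C^0}^r)\,\EG(v)$.
\end{enumerate}
\end{theorem}

Part I is the main estimate. Part II shows that the linear dependence on the residuals and the stronger norm are available in every situation covered by \eqref{old}. The next theorem shows that $\beta$ cannot be lowered. We write $\HH=\{x\in\R^d:x_d>0\}$.

\begin{theorem}\label{sharp}
Let $d\in\{2,3\}$, $r>4/(d-1)$ and $T>0$. Let $a$ be Lipschitz, and suppose that $\HH\cap B(0,s_0)\subset\Omega\subset\HH$ for some $s_0>0$. There is $f\in C^\infty(\R)$, vanishing on $(-\infty,1]$, with
\[
|f^{(j)}(u)|\le C_j|u|^{(r+1-j)_+}\qquad(j\ge0),
\]
such that the following holds for the data $u_0=u_1=0$ and the solution $u=0$.
\begin{enumerate}
\item[I.] There are tanh networks $v_n$ with two hidden layers such that $\|\partial_tv_n\|_{L^2(\Omega_T)}>n\,\EG(v_n)$ and
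\[
(1+\|v_n\|_{C^0})^{\beta'}\EG(v_n)\to0\qquad\text{for every }\beta'<\beta.
\]
\item[II.] If also $r(d-2)<4$, there are tanh networks $\tilde v_n$ with two hidden layers such that $\EG(\tilde v_n)\to0$ and $\|\partial_t\tilde v_n\|_{L^2(\Omega_T)}\to\infty$.
\end{enumerate}
\end{theorem}

After a rigid motion, every box satisfies the condition on $\Omega$. For $a\equiv1$, the examples in part II satisfy assumptions (A1) and (A2) of \cite{LBK}. Under those assumptions, some dependence on the network is therefore unavoidable.

\subsection{Question 3}
Let $B(\theta)$ be the largest $C^2$-norm of the six residuals of $u_\theta$. For tanh networks of fixed depth it is bounded by a polynomial in $W$ and $R$. Put
\[
\mathcal C(\theta,M)=\ET(u_\theta)^2+B(\theta)^2\Bigl(M_{PDE}^{-\frac2{d+1}}+M_s^{-\frac2d}+M_t^{-\frac2d}\Bigr).
\]

\begin{theorem}\label{post}
Assume (H1)--(H3) and \eqref{quad}. There are $c,C>0$, independent of the architecture, the parameters and the numbers of training points, such that
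\[
\|u_\theta-u\|_X^2\le C\,\mathcal C(\theta,M)\qquad\text{whenever}\qquad\mathcal A(u_\theta)^2\,\mathcal C(\theta,M)\le c.
\]
For all other networks the bound holds with the additional factor $\exp(C\|u_\theta\|_{C^0}^r)$.
\end{theorem}
\begin{proof}
Applying \eqref{quad} and the Leibniz rule to the squared residuals gives
\begin{equation}\label{gap}
|\EG(u_\theta)^2-\ET(u_\theta)^2|\le CB(\theta)^2\Bigl(M_{PDE}^{-\frac2{d+1}}+M_s^{-\frac2d}+M_t^{-\frac2d}\Bigr).
\end{equation}
Hence $\EG(u_\theta)^2\le C\,\mathcal C(\theta,M)$, and Theorem \ref{stab} applies.
\end{proof}

For a fixed network, $\mathcal C(\theta,M)\to\EG(u_\theta)^2$ as the training sets are refined. By Theorem \ref{sharp}, the exponent $\beta$ is therefore optimal in Theorem \ref{post} as well when $d=2,3$.

\begin{theorem}\label{prior}
Assume (H3), \eqref{quad}, the hypotheses of Proposition \ref{approx}, and
\begin{equation}\label{kcond}
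k>1+\min\{(d+2)\beta,\ d(2d+5)/2\}.
\end{equation}
Let $\nu=(d+2)(r+5)+5$, $M_{PDE}\ge N^{(d+1)(\nu+k-1)}$ and $M_s,M_t\ge N^{d(\nu+k-1)}$. If $N$ is large enough, every $\theta^*\in\Theta_N$ with $\ET(u_{\theta^*})^2\le\min_{\Theta_N}\ET^2+N^{2-2k}$ satisfies
\[
\|u_{\theta^*}-u\|_X\le CN^{1-k}\ln^2N.
\]
\end{theorem}

For $r\le\rho$, every $k\ge2$ is allowed. The range of \cite{LBK} consists of all $r\ge1$ for $d\le2$, and of $1\le r<5,3,2$ for $d=3,4,5$ respectively. Throughout this range $k\ge15$ suffices, whereas \cite[Theorem 4.9]{LBK} requires $k>36d+110$. The proof given there also treats the exponential factor in \eqref{old} as bounded along the sequence of minimizers. No such bound is needed here.

\section{Conclusion}
In two and three dimensions, a small loss controls the error independently of the network, for all nonlinearities of growth $r$, exactly when $r\le4/(d-1)$. Beyond this value the loss must be small compared with a negative power of the amplitude, and we have determined that power.

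The results have limitations. Our constants are not evaluated numerically. We do not claim optimality of $\rho$ for $d\ge4$, or of the training set sizes in Theorem \ref{prior}, which also assumes that the optimization succeeds. Finally, Theorem \ref{sharp} concerns the class of nonlinearities of a given growth. A particular nonlinearity, such as $|u|^ru$, may behave better.

\appendix
\section{Results from Analysis}
Let $Pg$ be the Poisson integral of $g$ in $\Omega$, and let $\G$ be the Dirichlet Green operator of $-\Delta$. Both preserve positivity. We abbreviate $\|g\|_\partial=\|g\|_{L^2(\partial\Omega)}$. Below, $y$ ranges over $\partial\Omega$ and $\lambda$ over $(0,\infty)$. We use three known facts, all elementary for $d=1$.
\begin{itemize}
\item[(F1)] \emph{Hardy's inequality.} For $\psi\in H_0^1(\Omega)$ we have $\|\psi/\delta\|_2\le C\|\nabla\psi\|_2$ and
\[
\|\psi/\delta\|_{L^2(\Omega\cap B(y,\lambda))}\le C\|\nabla\psi\|_{L^2(\Omega\cap B(y,C\lambda))}.
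\]
Both follow from the one-dimensional inequality in boundary charts.
\item[(F2)] \emph{Rellich's identity} (\cite[Chapter 5]{Nec}; see \cite[Appendix A]{MoS} for the density argument). If $\psi\in H_0^1(\Omega)$ and $\Delta\psi\in L^2(\Omega)$, then $\partial_n\psi\in L^2(\partial\Omega)$, and for $b\in C^1(\R^d;\R^d)$,
\[
\int_{\partial\Omega}(b\cdot n)|\partial_n\psi|^2=\int_\Omega2(b\cdot\nabla\psi)\Delta\psi+2\nabla b(\nabla\psi,\nabla\psi)-(\operatorname{div}b)|\nabla\psi|^2.
\]
\item[(F3)] \emph{Dahlberg's theorem} \cite{Dah,Ken}. If a positive measure $\mu$ on $\Omega$ satisfies $\mu(B(y,\lambda))\le m\lambda^{d-1}$ for all $y,\lambda$, then $\int(Pg)^2\,d\mu\le Cm\|g\|_\partial^2$ for all $g\in L^2(\partial\Omega)$.
\end{itemize}
Define
\[
\|h\|_\M^2=\sup_{y,\lambda}\frac1\lambda\int_{\Omega\cap B(y,\lambda)}h^2.
\]
Since $\Omega$ is bounded, $\|h\|_2\le C\|h\|_\M$.

\begin{lemma}\label{weight}
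Let $0\le g\in L^2(\partial\Omega)$ and $\omega=Pg$. Then $\|\omega\|_\M\le C\|g\|_\partial$, and
\begin{equation}\label{carl}
\int_\Omega\omega^\rho\delta\,|h_1h_2|\le C\|g\|_\partial^\rho\|h_1\|_\M\|h_2\|_\M.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is (F3) for $\mu=\lambda^{-1}1_{\Omega\cap B(y,\lambda)}\,dx$. Taking for $\mu$ the point mass $\delta(x)^{d-1}$ at $x$ gives
\begin{equation}\label{point}
\omega^2\delta^{d-1}\le C\|g\|_\partial^2.
\end{equation}
By Cauchy--Schwarz it suffices to prove \eqref{carl} for $h_1=h_2=h$. For $d=1$ it follows from \eqref{point}. For $d\ge2$, we have $\delta\le\lambda$ on $B(y,\lambda)$, so (F3) applies to $\mu=\delta^{d-2}h^2dx$ and yields
\[
\int_\Omega\omega^2\delta^{d-2}h^2\le C\|g\|_\partial^2\|h\|_\M^2.
\]
If $d=2$, use $\omega^4\delta\le C\|g\|_\partial^2\omega^2$. If $d\ge3$, use $\omega^\rho\delta=(\omega^2\delta^{d-2})^{1/(d-2)}$ and H\"older's inequality for the measure $h^2dx$.
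\end{proof}

\begin{lemma}[Harmonic barrier]\label{barrier}
There is $c>0$ with the following property. If $0\le G\in L^2(\partial\Omega)$, $K>0$ and $K\|G\|_\partial^\rho\le c$, then there is $g\ge0$ with $\|g\|_\partial\le2\|G\|_\partial$ such that $\omega=Pg$ satisfies
\[
\omega\ge PG+K\G[\omega^{1+\rho}].
\]
\end{lemma}
\begin{proof}
Decompose $\Omega$ into dyadic Whitney cubes $Q$ with $3Q\subset\Omega$ and side $\ell_Q$ comparable to $\operatorname{dist}(Q,\partial\Omega)$. Let $y_Q\in\partial\Omega$ be a point nearest to $Q$, and put $S_Q=\partial\Omega\cap B(y_Q,\ell_Q)$. These sets have measure comparable to $\ell_Q^{d-1}$, and those with a given $\ell_Q$ have bounded overlap. The standard lower bound for harmonic measure \cite[Section 1.3]{Ken} and Harnack's inequality give $P1_{S_Q}\ge c$ on $Q$.

Let $\psi=\G1_Q$. Then $\|\nabla\psi\|_2^2=\int_Q\psi\le C\ell_Q^{1+d/2}\|\psi/\delta\|_2$, so (F1) gives $\|\psi\|_{L^2(2Q)}\le C\ell_Q^{2+d/2}$. Since $|\Delta\psi|\le1$, the interior estimate gives $\psi\le C\ell_Q^2$ on $Q$. The maximum principle in $\Omega\setminus Q$ now yields $\psi\le C_1\ell_Q^2P1_{S_Q}$ in $\Omega$. Consequently, for any $0\le g\in L^2(\partial\Omega)$,
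\[
\G[(Pg)^{1+\rho}]\le P[\mathcal Tg],\qquad\mathcal Tg:=C_1\sum_Q\ell_Q^2\bigl(\sup_QPg\bigr)^{1+\rho}1_{S_Q}.
\]

We estimate $\mathcal Tg$ by duality. Given $0\le h\in L^2(\partial\Omega)$, let $h^*$ be equal on each $Q$ to the mean of $h$ over $S_Q$. Then
\[
\int_{\Omega\cap B(y,\lambda)}(h^*)^2\le C\sum_{\ell_Q\le C\lambda}\ell_Q\int_{S_Q}h^2\le C\lambda\|h\|_\partial^2.
\]
Harnack's inequality and Lemma \ref{weight}, with $h_1=Pg$ and $h_2=h^*$, give
\[
\int_{\partial\Omega}h\,\mathcal Tg\le C\int_\Omega(Pg)^{1+\rho}\delta\,h^*\le C\|g\|_\partial^{1+\rho}\|h\|_\partial.
\]
Thus $\|\mathcal Tg\|_\partial\le C\|g\|_\partial^{1+\rho}$. The sequence $g_0=G$, $g_{j+1}=G+K\mathcal Tg_j$ is increasing. For small $c$, induction gives $\|g_j\|_\partial\le2\|G\|_\partial$. Its limit $g$ satisfies $Pg\ge PG+K\G[(Pg_j)^{1+\rho}]$ for every $j$, and monotone convergence finishes the proof.
\end{proof}

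For a function $\varphi(x,t)$ we write $D\varphi=(\varphi_t^2+|\nabla\varphi|^2+\varphi^2/\delta^2)^{1/2}$. Let $\Pi_m$ be the projection onto the first $m$ Dirichlet eigenfunctions of $-\Delta$.

\begin{lemma}\label{mor}
Let $J=[t_0,t_1]\subset[0,T]$ and $F\in L^2(\Omega\times J)$. Let $\varphi\in C(J;H_0^1)\cap C^1(J;L^2)$ solve $\varphi_{tt}-\Delta\varphi=F$, and put $h_J(x)=\|D\varphi(x,\cdot)\|_{L^2(J)}$. Then $\partial_n\Pi_m\varphi$ converges in $L^2(\partial\Omega\times J)$ to a limit $\partial_n\varphi$, and
\begin{equation}\label{NJ}
\mathcal N_J^2:=\max_J\|D\varphi\|_2^2+\|\partial_n\varphi\|_{L^2(\partial\Omega\times J)}^2+\|h_J\|_\M^2\le C\Bigl(\|D\varphi(t_1)\|_2^2+\int_J\!\int_\Omega|F|\,D\varphi\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove \eqref{NJ} when $\varphi$ is a finite sum of eigenfunctions. The general case follows by applying it to $\Pi_m\varphi$ and $(\Pi_m-\Pi_{m'})\varphi$ and passing to the limit. Let $E$ be the bracket on the right of \eqref{NJ}. The energy identity and (F1) give $\max_J\|D\varphi\|_2^2\le CE$.

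For a vector field $b$ and a function $p$, multiply the equation by $\xi=b\cdot\nabla\varphi+p\varphi$. By (F2),
\begin{multline}\label{mult}
\int_J\!\int_\Omega\nabla b(\nabla\varphi,\nabla\varphi)+\bigl(\tfrac12\operatorname{div}b-p\bigr)(\varphi_t^2-|\nabla\varphi|^2)-\tfrac12(\Delta p)\varphi^2\\
=\frac12\int_J\!\int_{\partial\Omega}(b\cdot n)|\partial_n\varphi|^2+\int_J\!\int_\Omega F\xi-\Bigl[\int_\Omega\varphi_t\xi\Bigr]_{t_0}^{t_1}.
\end{multline}
A Lipschitz domain admits a smooth $b$ with $b\cdot n\ge1$ almost everywhere on $\partial\Omega$. This choice, with $p=0$, bounds the second term of $\mathcal N_J^2$ by $CE$.

Next fix $y,\lambda$, write $s=|x-y|$, and take
\[
b=\frac{x-y}{s+\lambda},\qquad p=\frac{d-1}{2(s+\lambda)}.
\]
The function $p$ is Lipschitz, and it is smooth in $\Omega$ with $|\Delta p|\le C_\lambda/\delta$, so (F1) justifies \eqref{mult}. Since $|b|\le1$ and $s\ge\delta$, we have $|\xi|\le CD\varphi$. The right side of \eqref{mult} is therefore at most $CE$, uniformly in $y$ and $\lambda$. With $\nabla'$ the angular part of the gradient about $y$, the integrand on the left equals
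\[
\frac{\lambda(\varphi_t^2+|\nabla\varphi|^2)}{2(s+\lambda)^2}+\frac{s|\nabla'\varphi|^2}{(s+\lambda)^2}+\frac{(d-1)\bigl((d-3)s+(d-1)\lambda\bigr)}{4s(s+\lambda)^3}\varphi^2.
\]
For $d\ne2$ all three terms are nonnegative.

For $d=2$ the last term is at least $-\varphi^2/(4s(s+\lambda)^2)$. Extend $\varphi$ by zero. There is $s_1>0$, independent of $y$, such that each circle about $y$ of radius $s<s_1$ has an arc outside $\overline\Omega$. On almost every such circle, Wirtinger's inequality gives $\int|\nabla'\varphi|^2\ge(4s^2)^{-1}\int\varphi^2$, so the second term compensates the third. The region $s\ge s_1$ contributes at least $-CE$.

In every dimension we conclude that $\int_J\int_{\Omega\cap B(y,\lambda)}(\varphi_t^2+|\nabla\varphi|^2)\le C\lambda E$. The local inequality in (F1) then gives $\|h_J\|_\M^2\le CE$.
\end{proof}

\section{Results about Neural Networks}
\begin{lemma}[\cite{DJM}; restated in Appendix B of \cite{LBK}]\label{tanh}
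Let $k\ge2$, and let $u\in H^{k+1}\cap W^{2,\infty}$ on a box in $\R^{d+1}$ with integer vertices. For $N>5$ there is a tanh network $u_{\hat\theta}$ with two hidden layers, width $\mathcal O(N^{d+1})$ and weights $\mathcal O(N\ln N)$, such that $\|u-u_{\hat\theta}\|_{H^2}\le CN^{1-k}\ln^2N$.
\end{lemma}
The weight bound is obtained by taking the free integer parameter of the cited theorem large. We also use that every smooth function on a box is a $C^2$-limit of tanh networks with two hidden layers \cite{DLM}.

\begin{lemma}\label{deriv}
If $\sigma=\tanh$, $W,R\ge1$ and $\theta\in\Theta_{3,W,R}$, then $\|u_\theta\|_{C^j}\le C_jWR(WR^2)^j$ for $j\ge0$.
\end{lemma}
\begin{proof}
A derivative of order $i\ge1$ of an input to the second hidden layer is bounded by $C_iWR^{1+i}\le C_i(WR^2)^i$. Apply the chain rule and sum over the output layer.
\end{proof}

\section{Proofs of the Error Bounds}\label{proofs}

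\begin{proof}[Proof of Theorem \ref{stab}]
Put $\eps=\EG(v)$ and $\hu=v-u$, and define
\[
V=f_u(\cdot,v),\qquad F_0=f(\cdot,v)-f(\cdot,u),\qquad F_1=\bigl(f_u(\cdot,v)-f_u(\cdot,u)\bigr)u_t.
\]
Then $\hu_{tt}-\Delta\hu+F_0=\mathcal R[v]-a\hu_t$ and $\partial_tF_0=V\hu_t+F_1$.

\emph{Step 1: duality.} Define $z(t)\in H_0^1(\Omega)$ by
\[
\int_\Omega\nabla z\cdot\nabla\psi=\int_\Omega\nabla\hu\cdot\nabla\psi+F_0\psi\qquad\text{for all }\psi\in H_0^1(\Omega).
\]
The function $\hu-z+\G F_0$ is harmonic and has the same trace as $v$. Hence, at each time,
\begin{equation}\label{split}
\hu=P[v|_{\partial\Omega}]+z-\G F_0.
\end{equation}
We shall estimate $Y(t)=\|\hu(t)\|_2+\|\hu_t(t)\|_2+\|\nabla z(t)\|_2$.

Fix $\tau\in(0,T]$. Let $\varphi$ be a finite-energy solution on $[0,\tau]$ of
\[
\varphi_{tt}-\Delta\varphi+V\varphi=0,\qquad\varphi|_{\partial\Omega}=0,\qquad\|\nabla\varphi(\tau)\|_2^2+\|\varphi_t(\tau)\|_2^2=1.
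\]
It exists for all such final data because $V$ is bounded. Put
\[
I(t)=\int_\Omega\hu_t\varphi_t+\nabla z\cdot\nabla\varphi=\int_\Omega\hu_t\varphi_t+\nabla\hu\cdot\nabla\varphi+F_0\varphi.
\]
If $\varphi$ is replaced by $\varphi^m=\Pi_m\varphi$, Green's formula shows that the derivative of this expression is
\[
\int_\Omega(\hu_{tt}-\Delta\hu+F_0)\varphi^m_t+\hu_t(\varphi^m_{tt}-\Delta\varphi^m+V\varphi^m)+F_1\varphi^m+\int_{\partial\Omega}v_t\,\partial_n\varphi^m.
\]
The second bracket is $V\Pi_m\varphi-\Pi_m(V\varphi)$, which tends to zero in $L^2$. Lemma \ref{mor} allows us to pass to the limit and obtain
\begin{equation}\label{dual}
I(\tau)=I(0)+\int_0^\tau\!\int_\Omega\bigl((\mathcal R[v]-a\hu_t)\varphi_t+F_1\varphi\bigr)+\int_0^\tau\!\int_{\partial\Omega}v_t\,\partial_n\varphi.
\end{equation}
The supremum of $I(\tau)$ over the final data is $(\|\hu_t(\tau)\|_2^2+\|\nabla z(\tau)\|_2^2)^{1/2}$. Therefore
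\begin{equation}\label{Y}
Y(\tau)\le\eps+\int_0^\tau Y\,dt+2\sup_\varphi I(\tau).
\end{equation}

\emph{Step 2: part II.} Let $A=1+\|v\|_{C^0}$ and $\Lambda=A^r$. By (H1), $|V|\le C\Lambda$ and $|F_0|+|F_1|\le C\Lambda|\hu|$. For $F_1$ we use the local Lipschitz condition where $|\hu|\le1$ and the growth condition elsewhere. The energy estimate gives $\|D\varphi(t)\|_2\le Ce^{C'\Lambda(\tau-t)}$, and Lemma \ref{mor} gives $\|\partial_n\varphi\|_{L^2}\le C\Lambda e^{C'\Lambda\tau}$. Also $Y(0)\le C\Lambda\eps$. By \eqref{dual} and \eqref{Y},
\[
e^{-C'\Lambda\tau}Y(\tau)\le C\Lambda\eps+C\Lambda\int_0^\tau e^{-C'\Lambda t}Y(t)\,dt.
\]
Gr\"onwall's inequality proves part II.

\emph{Step 3: separating the boundary contribution.} In Steps 3 and 4 we assume $A^\beta\eps\le c\le1$. With $K=A^{(r-\rho)_+}$, this means $K\eps^\rho\le c^\rho$. The constants $C$ below do not depend on $c$. Since $|\hu|\le CA$, we have $|\hu|^r\le1+CK|\hu|^\rho$. As in Step 2, it follows that
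\begin{equation}\label{growth}
|V|\le C(1+K|\hu|^\rho),\qquad|F_0|+|F_1|\le C(|\hu|+K|\hu|^{1+\rho}).
\end{equation}
Since $\|\hu(0)\|_q\le C\eps$, we obtain $Y(0)\le C\eps+CK\eps^{1+\rho}\le C\eps$.

For any function $\omega(x)\ge0$, put $\zeta=(|\hu|-\omega)_+$. Then \eqref{growth} gives
\begin{equation}\label{growth2}
|V|\le C_0(1+K\omega^\rho+K\zeta^\rho),\qquad|F_0|+|F_1|\le C_0(|\hu|+K\omega^{1+\rho}+K\zeta^{1+\rho}),
\end{equation}
with $C_0$ independent of $\omega$. For $y\in\partial\Omega$ let
\[
G(y)=\max_{0\le t\le T}|v(y,t)|\le|\hu(y,0)|+\int_0^T|v_t(y,t)|\,dt.
\]
The trace theorem gives $\|G\|_\partial\le C\eps$. For small $c$, Lemma \ref{barrier} provides $\omega=Pg$ with $\|g\|_\partial\le C\eps$ and $\omega\ge PG+C_0K\G[\omega^{1+\rho}]$. We fix this $\omega$. By \eqref{split} and \eqref{growth2},
\[
\zeta\le|z|+C_0\G\bigl[|\hu|+K\zeta^{1+\rho}\bigr].
\]
Since $\G$ maps $L^2$ into $H_0^1\subset L^q$, there is $C_1\ge1$ with
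\begin{equation}\label{zeta}
\|\zeta(t)\|_q\le C_1Y(t)+C_1K\|\zeta(t)\|_q^{1+\rho}.
\end{equation}

\emph{Step 4: a continuity argument.} Suppose that
\begin{equation}\label{boot}
K\|\zeta(t)\|_q^\rho\le\frac1{2C_1}\qquad\text{for }0\le t\le\tau.
\end{equation}
By \eqref{zeta}, $\|\zeta\|_q\le2C_1Y$ and $K\|\zeta\|_q^{1+\rho}\le Y$ on $[0,\tau]$.

Apply Lemma \ref{mor} on $J=[t,\tau]$ with $F=-V\varphi$. As $|\varphi|\le\delta D\varphi$, Lemma \ref{weight} gives
\[
K\int_J\!\int_\Omega\omega^\rho|\varphi|\,D\varphi\le K\int_\Omega\omega^\rho\delta\,h_J^2\le Cc^\rho\mathcal N_J^2.
\]
Since $\rho/q+1/q+1/2=1$, at each time we also have
\[
K\int_\Omega\zeta^\rho|\varphi|\,D\varphi\le K\|\zeta\|_q^\rho\|\varphi\|_q\|D\varphi\|_2\le C\|D\varphi\|_2^2.
\]
Together with \eqref{growth2}, these estimates yield
\[
\mathcal N_{[t,\tau]}^2\le C+C\int_t^\tau\|D\varphi(s)\|_2^2\,ds+Cc^\rho\mathcal N_{[t,\tau]}^2.
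\]
The left side is finite by Lemma \ref{mor}, so for small $c$ the last term can be absorbed. Gr\"onwall's inequality then gives $\mathcal N_{[0,\tau]}\le C$.

By \eqref{growth2} and Lemma \ref{weight}, with $h_1=\omega$ and $h_2=h_{[0,\tau]}$,
\[
\int_0^\tau\!\int_\Omega|F_1\varphi|\le C\int_0^\tau Y\,dt+CK\int_\Omega\omega^{1+\rho}\delta\,h_{[0,\tau]}\le C\int_0^\tau Y\,dt+CK\eps^{1+\rho}.
\]
The other terms on the right of \eqref{dual} are bounded by $C\eps+C\int_0^\tau Y\,dt$. Thus \eqref{Y} gives $Y(\tau)\le C\eps+C\int_0^\tau Y\,dt$. The same holds at all earlier times, so $Y\le C_2\eps$ on $[0,\tau]$. Hence
\[
K\|\zeta\|_q^\rho\le(2C_1C_2c)^\rho\le\frac1{4C_1}\qquad\text{on }[0,\tau]
\]
if $c$ is small. The function $t\mapsto\|\zeta(t)\|_q$ is continuous, and $K\|\zeta(0)\|_q^\rho\le Cc^\rho\le1/(4C_1)$. Therefore \eqref{boot} holds up to $\tau=T$, and $\|\hu\|_X\le C_2\eps$. The same constants work on any shorter interval $[0,T']$, with $A$ computed on that interval.

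\emph{Step 5: the gradient condition.} It remains to treat the case $A_1^{d/2}\eps\le c$, where $A_1=1+\|\nabla v\|_{C^0}$ and $c$ may be decreased further. The function $\hu(t)$ is Lipschitz on $\overline\Omega$ with constant $CA_1$, and $|\Omega\cap B(x,s)|\ge s^d/C$ for $x\in\overline\Omega$ and $s\le1$. Hence there is $c_1>0$ such that
\[
\|\hu(t)\|_\infty\ge1\quad\Longrightarrow\quad\|\hu(t)\|_2\ge c_1A_1^{-d/2}.
\]
For small $c$ this gives $\|\hu(0)\|_\infty<1$. Suppose $T'$ is the first time at which $\|\hu\|_\infty=1$. On $[0,T']$ we have $|v|\le1+\|u\|_{C^0}$, so Steps 3 and 4 apply there if $c$ is small. They give $\|\hu(T')\|_2\le C_2\eps<c_1A_1^{-d/2}$, a contradiction. Thus $|\hu|<1$ throughout, and Steps 3 and 4 apply on $[0,T]$.
\end{proof}

For Theorem \ref{sharp} we first connect zero to an unstable equilibrium through stationary solutions, leaving their boundary values free.

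\begin{lemma}\label{path}
Let $d\in\{2,3\}$. There are $\gamma>0$, a function $\Phi\in C_c^\infty(\R)$ vanishing on $(-\infty,\gamma]$, and solutions $w_s$, $0\le s\le1$, of $\Delta w_s=\Phi(w_s)$ in $\HH$ with the following properties.
\begin{enumerate}
\item[(a)] The map $s\mapsto w_s$ is smooth into $C(\overline\HH)\cap H^2_{\rm loc}(\overline\HH)$ and constant near both endpoints. Moreover $w_0=0$, $\nabla w_1$ is bounded, and $|\partial_s^jw_s(x)|\le C(1+|x|)^{1-d}$ for $0\le j\le2$.
\item[(b)] The bottom of the Dirichlet spectrum of $-\Delta+\Phi'(w_1)$ on $\HH$ is an eigenvalue $-\kappa^2$, $\kappa>0$, with a positive eigenfunction $\psi\in H^2\cap H_0^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e=(0,\dots,0,1)$. Put $\Gamma(x)=-\ln|x|$ if $d=2$ and $\Gamma(x)=|x|^{-1}-1$ if $d=3$. Choose a smooth radial function $U$, with negative radial derivative away from the origin, such that $U=\Gamma$ for $|x|\ge1$ and $U=U(0)-|x|^2$ near the origin. Then $\Delta U=\Phi_0(U)$ for some $\Phi_0\in C_c^\infty(\R)$ that vanishes on $(-\infty,0]$.

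For $-2\le s\le1$ and a large number $L_0$, put
\[
U_s=U(\cdot-se),\qquad\Gamma_0=\Gamma(L_0e)-\Gamma(\cdot+L_0e),\qquad E=\overline{\HH\cap B(0,4)}.
\]
The function $\Gamma_0$ is harmonic in $\HH$ and tends to zero in $C(E)$ as $L_0\to\infty$. For large $L_0$,
\begin{equation}\label{neg}
U_s+\Gamma_0\le-\tfrac14\qquad\text{on }\{x\in\overline\HH:|x-se|\ge2\}\supset\HH\setminus E.
\end{equation}
Indeed, the left side is at most $\ln(\frac12+\frac3{2L_0})$ if $d=2$, and at most $-\frac12+\frac1{L_0}$ if $d=3$.

Let $\G_\HH$ be the Dirichlet Green operator of $\HH$, applied to functions in $C(E)$ extended by zero. It is compact on $C(E)$. Let $\mathcal D$ be the space of Poisson integrals of functions in $C_c^\infty(\partial\HH)$. We look for $(y,h)\in C(E)\times\mathcal D$ with
\begin{equation}\label{corr}
y+\G_\HH\bigl[\Phi_0(U_s+\Gamma_0+y)-\Phi_0(U_s)\bigr]-h=0\qquad\text{on }E.
\end{equation}

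We claim that the linearization $\mathcal L_s(y,h)=y+\G_\HH[\Phi_0'(U_s)y]-h$ maps onto $C(E)$. Its range is closed and of finite codimension by the Fredholm alternative. Suppose that a measure $\mu$ on $E$ annihilates the range, and put $p=\G_\HH\mu\in L^2_{\rm loc}(\overline\HH)$. Varying $y$ gives $\mu=-\Phi_0'(U_s)p\,dx$. Thus $p\in H^2_{\rm loc}(\overline\HH)$, $\Delta p=\Phi_0'(U_s)p$ in $\HH$, and $p=0$ on $\partial\HH$. Varying $h$ gives $0=\int h\,d\mu=\int_{\partial\HH}h\,\partial_dp$, so $\partial_dp=0$ on $\partial\HH$. The zero extension of $p$ therefore solves the same equation in $\R^d$. Unique continuation for bounded potentials gives $p=0$, so $\mu=0$. This proves the claim.

Each $\mathcal L_s$ thus has a bounded right inverse whose second component has finite rank. A Neumann series extends it smoothly to nearby $s$. A partition of unity on $[-2,1]$ gives a smooth family of right inverses $S_s:C(E)\to C(E)\times\mathcal D_0$, where $\mathcal D_0\subset\mathcal D$ is finite-dimensional. With $(y,h)=S_s\xi$, equation \eqref{corr} becomes a fixed-point equation for $\xi$. The map in it has size $\mathcal O(\|\Gamma_0\|+\|\xi\|^2)$ and derivative $\mathcal O(\|\Gamma_0\|+\|\xi\|)$, in the norm of $C(E)$ and uniformly in $s$. For large $L_0$, the contraction principle gives a unique small solution $\xi_s=\mathcal O(\|\Gamma_0\|)$, which is smooth in $s$. By \eqref{neg}, $\xi_{-2}=0$.

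Extend the corresponding $y_s$ to $\HH$ by formula \eqref{corr}. It tends to zero uniformly on $\HH$ as $L_0\to\infty$. Put
\[
\gamma=-\Gamma(L_0e)>0,\qquad\Phi=\Phi_0(\cdot-\gamma),\qquad w_s=\gamma+U_s+\Gamma_0+y_s=U_s-\Gamma(\cdot+L_0e)+y_s.
\]
Then $\Delta w_s=\Phi(w_s)$ on $E$ by \eqref{corr}, and outside $E$ both sides vanish by \eqref{neg}. The regularity and decay in (a) follow from the last formula for $w_s$, elliptic regularity, and the explicit Green and Poisson kernels of $\HH$. The function $w_{-2}$ is harmonic and smaller than $\gamma$, so the segment from $0$ to $w_{-2}$ also consists of solutions. We join this segment to the path and reparametrize over $[0,1]$, pausing at the junction and at both ends. This proves (a).

For (b), consider the quadratic form $\mathfrak q(p)=\int_\HH|\nabla p|^2+\Phi_0'(U_1)p^2$. Let $p_1=-\partial_dU_1$ on $\{x_d>1\}$ and $p_1=0$ elsewhere. This function vanishes on $\{x_d=1\}$ and solves $\Delta p_1=\Phi_0'(U_1)p_1$ above that plane. It satisfies $p_1=\mathcal O(|x|^{1-d})$ and $\nabla p_1=\mathcal O(|x|^{-d})$. Integration by parts gives
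\[
\mathfrak q(p_1)=0,\qquad\mathfrak q(p_1,\chi)=-\int_{\{x_d=1\}}\chi\,\partial_dp_1\quad\text{for }\chi\in C_c^\infty(\HH),
\]
where the derivative is taken from above. Since $\partial_dp_1(e)=2$, there are $\chi$ and a small $t>0$ with $\mathfrak q(p_1+t\chi)<0$. By the decay of $p_1$, this remains true after a cutoff at a large radius. For large $L_0$ it also remains true with $\Phi'(w_1)$ in place of $\Phi_0'(U_1)$, because their difference tends to zero uniformly. Fix such an $L_0$. The potential $\Phi'(w_1)$ is bounded and compactly supported, so the essential spectrum is $[0,\infty)$. The negative bottom of the spectrum is therefore an eigenvalue, and its eigenfunction can be chosen positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We construct $f$ as a sum of rescaled copies of $\Phi$. Fix $f_0\in C_c^\infty(\R)$ with $f_0(0)=0$, which stands for the copies already chosen. For large $\alpha$ put
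\[
\lambda=\alpha^{-r/2},\qquad\eta=\frac1{\ln(1/\lambda)},\qquad t_*=\frac\eta\lambda,\qquad f_\alpha=f_0+\alpha^{1+r}\Phi(\cdot/\alpha).
\]
In Steps 1--3 the constants may depend on $f_0$, and limits are taken as $\alpha\to\infty$.

\emph{Step 1: leaving the equilibrium.} Extend $a$ to a bounded Lipschitz function on $\R^d$. Write $\Box=\partial_t^2-\Delta$ and
\[
\mathcal PZ=\lambda a(\lambda x)Z_t+\alpha^{-1-r}f_0(\alpha Z).
\]
The second term has Lipschitz constant at most $C\lambda^2$ in $Z$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $\Psi=(\psi,\kappa\psi)$, and solve the Dirichlet problem on $\HH$
\begin{equation}\label{Z}
\Box Z+\mathcal PZ+\Phi(w_1+Z)-\Phi(w_1)=0,\qquad(Z,Z_t)(-t_*)=\eta e^{-\kappa t_*}\chi(|x|/t_*)\Psi.
\end{equation}
The nonlinear terms are globally Lipschitz in $Z$, so there is a global finite-energy solution. Along it these terms are continuous in time with values in $H_0^1$. Linear regularity therefore shows that $(Z,Z_t)$ is continuous in $\mathcal X=(H^2\cap H_0^1)\times H_0^1$. By finite propagation speed, $Z(t)$ is supported in $|x|\le3t_*$ for $|t|\le t_*$.

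By the spectral theorem, the solution group of $\Box+\Phi'(w_1)$ has norm at most $Ce^{\kappa t}$ on $\mathcal X$ for $t\ge0$, and it maps $\Psi$ to $e^{\kappa t}\Psi$. Since $H^2\subset L^\infty$ and $\nabla w_1$ is bounded,
\[
\|\Phi(w_1+Z)-\Phi(w_1)-\Phi'(w_1)Z\|_{H^1}\le C\|Z\|_{H^2}^2,\qquad\|\mathcal PZ\|_{H^1}\le C\lambda\|(Z,Z_t)\|_{\mathcal X}.
\]
Both functions vanish on $\partial\HH$. For $-t_*\le t\le0$ let
\[
m(t)=\max_{-t_*\le s\le t}\|\eta^{-1}e^{-\kappa s}(Z,Z_t)(s)-\Psi\|_{\mathcal X}.
\]
We have $m(-t_*)=o(1)$, and Duhamel's formula gives
\[
m(t)\le o(1)+C\eta(1+m(t))^2+C\lambda t_*(1+m(t)).
\]
As $\lambda t_*=\eta\to0$, continuity of $m$ yields
\begin{equation}\label{unst}
(Z,Z_t)(t)=\eta e^{\kappa t}(\Psi+o(1))\quad\text{in }\mathcal X,\text{ uniformly for }-t_*\le t\le0.
\end{equation}

\emph{Step 2: radiation.} We claim that
\begin{equation}\label{rad}
\|Z_t(t)\|_2\ge c\eta,\qquad\|Z(t)\|_\infty\le C\eta^{-1/2}(1+t)^4\qquad(0\le t\le t_*).
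\end{equation}
For $j=0,1$ and functions $y$ vanishing on $\partial\HH$, put $[y]_j=\|\nabla y\|_{H^j}+\|y_t\|_{H^j}+\lambda\|y\|_2$. Then $\|\mathcal Py\|_{H^j}\le C\lambda[y]_j$. Apply the free energy estimate to the odd extension of $y$, and absorb $\mathcal Py$ using $\lambda t_*\to0$. This gives
\begin{equation}\label{en}
[y(t)]_j\le C[y(0)]_j+C\int_0^t\|\Box y+\mathcal Py\|_{H^j}\,ds\qquad(0\le t\le t_*),
\end{equation}
where for $j=1$ the source term is required to vanish on $\partial\HH$. Cauchy--Schwarz in Fourier variables also gives
\begin{equation}\label{sup}
\|y\|_\infty\le C\Bigl(\int_{\R^d}\frac{d\xi}{\lambda^2+|\xi|^2+|\xi|^4}\Bigr)^{1/2}[y]_1\le C\eta^{-1/2}[y]_1.
\end{equation}

Let $Z^1$ solve $\Box Z^1+\mathcal PZ^1=0$ with the data of $Z$ at time $0$, and let $Z^0$ solve $\Box Z^0=0$ with data $\eta\Psi$, both with Dirichlet conditions. By \eqref{unst}, \eqref{en} and \eqref{sup}, we have $[Z^1]_1\le C\eta$ and $\|Z^1\|_\infty<\gamma/2$ on $[0,t_*]$. The free energy estimate gives
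\[
\|Z_t^1-Z_t^0\|_2\le o(\eta)+C\lambda t_*\eta=o(\eta).
\]
Choose $R_0\ge1$ such that $|w_1|<\gamma/2$ for $|x|>R_0$. In the region $|x|>R_0+t$, the function $Z^1$ solves the equation in \eqref{Z}, and $e^{\kappa t}\psi$ solves the free wave equation. Uniqueness in domains of dependence gives
\begin{equation}\label{ext}
Z=Z^1,\qquad Z^0=\eta e^{\kappa t}\psi\qquad\text{for }|x|>R_0+t,\quad0\le t\le t_*.
\end{equation}

The function $p(s)=\int_{S^{d-1}\cap\HH}\psi(s\vartheta)\vartheta_d\,d\vartheta$ is positive and belongs to $L^2(s^{d-1}ds)$. For $s>R_0$ it solves
\[
p''+\frac{d-1}sp'-\frac{d-1}{s^2}p=\kappa^2p.
\]
It is therefore a positive multiple of $s^{1-d/2}K_{d/2}(\kappa s)$, where $K_{d/2}$ is the modified Bessel function. Hence $p(s)\ge cs^{(1-d)/2}e^{-\kappa s}$, and $\int_{|x|>R_0+t}\psi^2\ge ce^{-2\kappa t}$. With \eqref{ext} and the bound on $Z_t^1-Z_t^0$, this proves the first inequality in \eqref{rad}.

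By \eqref{ext}, the bounded function $\Phi(w_1+Z)-\Phi(w_1)$ vanishes for $|x|>R_0+t$. Thus \eqref{en} gives $[Z(t)]_0\le C(1+t)^3$. The gradient of the same function is bounded by $C|\nabla Z|+C1_{\{|x|\le R_0+t\}}$, so \eqref{en} gives $[Z(t)]_1\le C(1+t)^4$. Now \eqref{sup} proves the second inequality in \eqref{rad}.

\emph{Step 3: rescaling.} For $1\le\ell\le t_*$ put $\tau=\ell+(t-T)/\lambda$. Define $v=v^1+v^2$ on $\Omega_T$ by
\[
v^1(x,t)=\alpha w_{\min\{1,2t/T\}}(x/\lambda),\qquad v^2(x,t)=\alpha\bigl(1-\chi(\tau+t_*)\bigr)Z(x/\lambda,\tau),
\]
with $v^2=0$ for $\tau\le-t_*$. Then $v\in H^2(\Omega_T)\cap C(\overline{\Omega_T})$. The function $v^2$ is supported in $\{|x|\le3\eta,\ t\ge T-2\eta\}$. For large $\alpha$ it therefore vanishes on $\Sigma$ and for $t\le T/2$. In particular, the initial residuals of $v$ are zero.

Take $f_\alpha$ as the nonlinearity. Since $\alpha\lambda^{-2}=\alpha^{1+r}$, the equations for $w_s$ and $Z$ give
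\[
\mathcal R[v]=v^1_{tt}+av^1_t+f_0(v^1+v^2)-f_0(v^2)
\]
outside the strip $0\le\tau+t_*\le1$. In that strip the cutoff adds a term whose $L^2$-norm, by \eqref{unst}, is at most $C\alpha^{1+r}e^{-\kappa t_*}$. This is smaller than any power of $\lambda$. The displayed expression and the boundary values of $v$ and $v_t$ are bounded by $C\alpha(1+|x|/\lambda)^{1-d}$. The integrals of $(1+|x|/\lambda)^{2-2d}$ over $\Omega$ and over $\partial\Omega$ are at most $C\lambda^{d-1}$. Using $\alpha\lambda^{(d-1)/2}=\alpha^{-\beta}$, \eqref{unst} and \eqref{rad}, we obtain
\begin{equation}\label{three}
\EG(v)\le C\alpha^{-\beta},\qquad\|v_t\|_{L^2(\Omega_T)}\ge c\,\alpha^{-\beta}\eta\,\ell^{1/2},\qquad\|v\|_{C^0}\le C\alpha\eta^{-1/2}\ell^4.
\end{equation}
The lower bound comes from the times $0\le\tau\le\ell$, at which $v^1$ is stationary.

Choose first $\ell=\eta^{-3}$. Then $\|v_t\|_{L^2(\Omega_T)}\ge c\eta^{-1/2}\EG(v)$. Since $\eta^{-1}=\frac r2\ln\alpha$, we also have $(1+\|v\|_{C^0})^{\beta'}\EG(v)\to0$ for every $\beta'<\beta$. Choose next $\ell=t_*$, and call the resulting function $\tilde v$. Then $\EG(\tilde v)\to0$ and
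\[
\|\tilde v_t\|_{L^2(\Omega_T)}\ge c\,\eta^{3/2}\alpha^{1-r(d-2)/4},
\]
which tends to infinity if $r(d-2)<4$.

\emph{Step 4: a single nonlinearity.} We choose $\alpha_n$ and the networks inductively. At stage $n$ let $f_0=\sum_{j<n}\alpha_j^{1+r}\Phi(\cdot/\alpha_j)$. Take $\alpha_n$ so large that $\gamma\alpha_n$ exceeds $n$, every point of the support of $f_0$, and the $C^0$-norms of all networks chosen earlier. By Step 3 we may also require
\[
\|v_t\|_{L^2(\Omega_T)}>n\,\EG(v),\qquad(1+\|v\|_{C^0})^{\beta-1/n}\EG(v)<\frac1n,
\]
and, if $r(d-2)<4$, that $\EG(\tilde v)<1/n$ and $\|\tilde v_t\|_{L^2(\Omega_T)}>n$.

These inequalities define open subsets of $H^2(\Omega_T)\cap C(\overline{\Omega_T})$. Smooth functions are dense in this space, by local translation and mollification. Hence so are tanh networks with two hidden layers. We may therefore replace $v,\tilde v$ by such networks $v_n,\tilde v_n$.

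Finally let $f=\sum_n\alpha_n^{1+r}\Phi(\cdot/\alpha_n)$. The summands have disjoint supports in $(1,\infty)$, and $u$ is comparable to $\alpha_n$ on the support of the $n$th one. This gives the bounds on $f^{(j)}$. The summands after the $n$th vanish on the ranges of $v_n$ and $\tilde v_n$, so they do not change the losses of these networks. Both parts follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prior}]
By Lemma \ref{deriv}, every $\theta\in\Theta_N$ satisfies
\begin{equation}\label{Cj}
\|u_\theta\|_{C^j}\le CN^{d+2+j(d+3)}\ln^{1+2j}N\qquad(0\le j\le4).
\end{equation}
By (H3) and the chain rule,
\[
B(\theta)\le C\|u_\theta\|_{C^4}+C(1+\|u_\theta\|_{C^0})^{r+1}\bigl(1+\|u_\theta\|_{C^1}^2+\|u_\theta\|_{C^2}\bigr)\le CN^\nu.
\]
With the given numbers of training points, \eqref{gap} yields $|\EG^2-\ET^2|\le CN^{2-2k}$ on $\Theta_N$. Comparing $\theta^*$ with the parameter $\hat\theta$ of Proposition \ref{approx}, we find
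\[
\EG(u_{\theta^*})^2\le\EG(u_{\hat\theta})^2+CN^{2-2k}\le CN^{2-2k}\ln^4N.
\]
By \eqref{Cj} for $j=0,1$ and by \eqref{kcond}, $\mathcal A(u_{\theta^*})\EG(u_{\theta^*})\to0$ as $N\to\infty$, uniformly in the choice of $\theta^*$. Part I of Theorem \ref{stab} completes the proof.
\end{proof}

\end{document}
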